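# The Liu–Storey conjugate gradient method in a narrow curved valley: a sharp κ^{3/5} bound under exact line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear conjugate gradient methods are preferred to steepest descent because they move faster along narrow valleys. We determine how much faster for the Liu–Storey-type method NMLS with exact line search and no periodic restarts. The objective is $f=\frac12\|w\|^2+v^2/\kappa$, where $v$ is scalar, $(w,v)$ is a bi-Lipschitz change of variables with Lipschitz Jacobian, and $\kappa$ is large. From any point with $f\le1/\kappa$, the method reaches $f\le\varepsilon^2/\kappa$ in $O(\kappa^{3/5}+\kappa^{1/2}\log(1/\varepsilon))$ iterations. Convexity is not assumed, and the constant does not depend on the dimension $n$. The exponent $3/5$ is sharp on this class for every $n\ge3$. For $n=2$ the method reaches or passes the section $v=\varepsilon$ in $O(\kappa^{1/3}+\log(1/\varepsilon))$ iterations, and no descending polygonal path improves on the exponent $1/3$. We also obtain rates at finite-order minimizers whose Hessian has corank one, including local linear convergence for a fully extended two-link arm.

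*Mathematics Subject Classification:* 65K05, 90C52, 90C26

*Keywords:* Unconstrained optimization; Conjugate gradient method; Curved valley; Iteration complexity

## 1. Introduction

This paper studies the speed of a nonlinear conjugate gradient (CG) method that relies only on its own self-restarting mechanism.

Consider the problem $\min_{x\in\mathbb R^n}f(x)$, and write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. A CG method takes steps $x_{k+1}=x_k+s_k$, $s_k=\alpha_kd_k$. Abubakar et al. (2022) proposed a modification, NMLS, of the method of Liu and Storey (1991). Under exact line search its correction terms are inactive, and its direction is

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\frac{\max\{g_{k+1}^Ty_k,0\}}{-g_k^Td_k}\,d_k. \tag{1}$$

It then coincides with the nonnegative Polak–Ribière–Polyak and Hestenes–Stiefel methods, so our results cover those as well.

Abubakar et al. study global convergence and name self-restarting as an advantage of NMLS, but give no rate. Their experiments suggest that there is one to find. With an accurate strong Wolfe search, NMLS solves the Extended Rosenbrock problem in 16 iterations and the singular Extended Tridiagonal 1 problem in 8. With an Armijo-like search it needs at least 121 and 863. Up to scaling, the blocks of both problems have the form

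$$f(x)=\tfrac12\|w(x)\|^2+\varphi(v(x)),\qquad \varphi(v)=v^p/\kappa, \tag{2}$$

where $p$ is even and $(w,v)\in\mathbb R^{n-1}\times\mathbb R$ is a change of variables. So does their robot problem at a singular posture. The curve $w=0$ is the floor of a valley. For $p=2$, the condition number at the minimizer has order $\kappa$.

For $p=2$, steepest descent can need order $\kappa\log(1/\varepsilon)$ iterations even when the valley is straight (Akaike, 1959). Earlier theory does not show that (1) does better in a curved one. Powell (1977) observed the self-restarting effect, and Gilbert and Nocedal (1992) used it to prove global convergence. The $n$-step quadratic rate of Cohen (1972) needs periodic restarts and is local. Without restarts, convergence is usually only linear (Crowder and Wolfe, 1972; Powell, 1976). On general smooth strongly convex functions, Das Gupta et al. (2023) find no worst-case gain over steepest descent. The function (2) with $p=2$ satisfies a Polyak–Łojasiewicz inequality, but that inequality alone permits no acceleration (Yue et al., 2023).

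Other results change the algorithm. Chan–Renous-Legoubin and Royer (2022) add restart tests, and Karimi and Vavasis (2021) insert accelerated gradient steps. Davis et al. (2024) and Davis and Drusvyatskiy (2026) combine gradient and Polyak steps to obtain nearly linear convergence under fourth-order growth.

We analyze (1) unchanged. In a narrow valley whose change of variables has a Lipschitz Jacobian, the worst-case cost of travelling along the floor has order $\kappa^{1/3}$ for $n=2$ and $\kappa^{3/5}$ for $n\ge3$. The method therefore gains a power of $\kappa$ over steepest descent, but for $n\ge3$ it can miss the order $\kappa^{1/2}$ familiar from quadratics. We know of no published bound for the unmodified iteration that improves on the order of steepest descent throughout such a nonconvex class.

Section 2 proves the upper bounds. Section 3 gives the lower bounds and the application, and Section 4 concludes. Norms are Euclidean. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $p$ and the number $\Lambda$ introduced below.

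## 2. Algorithm and theoretical results

We call a step *exact* if

$$g_{k+1}^Td_k=0\quad\text{and}\quad f\text{ is nonincreasing along the segment from }x_k\text{ to }x_{k+1}. \tag{3}$$

The first stationary point and the first local minimizer on the ray both qualify.

**Algorithm 1: NMLS with exact line search**

- **Input.** A point $x_0$. Put $k=0$.
- **Step 1.** Stop if $g_k=0$.
- **Step 2.** Form $d_k$ by (1).
- **Step 3.** Choose $\alpha_k>0$ so that $x_{k+1}=x_k+\alpha_kd_k$ satisfies (3).
- **Step 4.** Increase $k$ by one and return to Step 1.

We use the notation

$$f_k=f(x_k),\quad a_k=\|g_k\|,\quad \ell_k=\|s_k\|,\quad D_k=f_k-f_{k+1},\quad E_k=-g_k^Ts_k,$$

$$q_k=\frac{d_k}{-g_k^Td_k},\qquad \pi_k=\|q_k\|,\qquad \rho_{k+1}=\max\Big\{0,\,1-\frac{g_k^Tg_{k+1}}{a_{k+1}^2}\Big\}.$$

Thus $s_k=E_kq_k$, $g_k^Tq_k=-1$ and $g_{k+1}^Tq_k=0$.

**Lemma 2.1.** *We have $\rho_{k+1}\le\|y_k\|/a_{k+1}$ and*

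$$q_{k+1}=\rho_{k+1}q_k-g_{k+1}/a_{k+1}^2,\qquad \pi_{k+1}^2=\rho_{k+1}^2\pi_k^2+a_{k+1}^{-2}. \tag{4}$$

*If $\rho_{k+1}>0$, then $q_{k+1}^Ty_k=0$.*

*Proof.* Note that $\rho_{k+1}=\max\{0,g_{k+1}^Ty_k\}/a_{k+1}^2$. Dividing (1) by $-g_{k+1}^Td_{k+1}=a_{k+1}^2$ gives the first identity in (4), whose two terms are orthogonal. The last claim follows from $q_k^Ty_k=1$. □

**Assumption 2.2.** On an open set $U\ni x_0$, the function $f$ has the form (2) with $p\ge2$ even and $\kappa\ge1$. The map $\Psi=(w,v)$ is $C^1$, and for $x,x'\in U$,

$$\Lambda^{-1}\|x-x'\|\le\|\Psi(x)-\Psi(x')\|\le\Lambda\|x-x'\|,\qquad \|\Psi'(x)-\Psi'(x')\|\le\Lambda\|x-x'\|.$$

Moreover $f_0\le1/\kappa$, and $\{x\in U:f(x)\le f_0\}$ is compact.

Exact steps then exist, and all segments stay in this compact set. Define

$$\delta_k=(\kappa f_k)^{1/p},\qquad \gamma_k=\delta_k^{p-1}/\kappa,\qquad \chi_k=\delta_k^{p-2}/\kappa.$$

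These are the scales of $v$, $\varphi'$ and $\varphi''$ at the current level. They are nonincreasing and at most $1$, and they satisfy $f_k=\gamma_k\delta_k$ and $\gamma_k^2=\chi_kf_k$.

**Assumption 2.3.** The valley is narrow: $\chi_0\le\chi_*$, where $\chi_*>0$ is a sufficiently small constant depending only on $p$ and $\Lambda$.

This holds if $\kappa$ is large, or if $p\ge4$ and $f_0$ is small. Let $N_\varepsilon$ be the first $k$ with $f_k\le\varepsilon^p/\kappa$.

**Theorem 2.4.** *Under Assumptions 2.2 and 2.3, every run of Algorithm 1 satisfies, for $0<\varepsilon\le\frac12$,*

$$N_\varepsilon\lesssim\begin{cases}\kappa^{3/5}+\kappa^{1/2}\log(1/\varepsilon),&p=2,\\[2pt] \kappa^{3/5}\varepsilon^{-(3p-8)/5}+\kappa^{1/2}\varepsilon^{-(p-2)/2},&p\ge4.\end{cases}$$

*When $n=2$, the following also hold.*

*(a) If $p=2$ and $v(x_0)>0$, then $v(x_k)\le\varepsilon$ for some $k\lesssim\kappa^{1/3}+\log(1/\varepsilon)$.*

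*(b) If $p=4$ and $\kappa=1$, then $N_\varepsilon\lesssim\log(1/\varepsilon)$.*

The central step is Lemma 2.7. It shows that a slow run obeys a recurrence in two scalar variables, and that this recurrence forces it to speed up. The other lemmas control the iterations at which the recurrence is not valid.

We begin with estimates for one step. We drop the index $k$, mark the new point by $+$, and put $W=w'$, $\sigma=w^+-w$ and $\tau=v^+-v$.

At every iterate, either $\|w\|^2\ge f$, or else $|v|\asymp\delta$ and $|\varphi'(v)|\asymp\gamma$. Since $g=W^Tw+\varphi'(v)\nabla v$, it follows that

$$a\asymp\|w\|+\gamma,\qquad a^2\lesssim f\le\chi,\qquad a^+\lesssim a+\|\sigma\|,\qquad \ell\asymp\|\sigma\|+|\tau|\lesssim\delta. \tag{5}$$

Taylor's formula gives

$$-E=w^T\sigma+\varphi'(v)\tau+O(a\ell^2),\qquad 0=(w^+)^T\sigma+\varphi'(v^+)\tau+O(a^+\ell^2).$$

Their difference and the convexity of $\varphi$ give the first estimate below. The second equation gives the other:

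$$\|\sigma\|^2\lesssim E+(a+a^+)\ell^2,\qquad |\varphi'(v^+)|\,\ell\lesssim a^+(\|\sigma\|+\ell^2). \tag{6}$$

The field $\varphi'(v)\nabla v$ is $O(\chi)$-Lipschitz on the segment. Hence

$$y=(W^+)^T\sigma+O((a+\chi)\ell)=W^T\sigma+O((a^++\chi)\ell). \tag{7}$$

Consequently, for any vector $\xi$ and for $\bar W\in\{W,W^+\}$,

$$\xi^Ty=(\bar W\xi)^T\bar Ws+O\big(\|\bar W\xi\|\ell^2+(a+a^++\chi)\|\xi\|\ell\big). \tag{8}$$

Finally, put

$$m_k=\gamma_k+a_k^{3/2},\qquad \Theta_k=m_k\pi_k,\qquad \lambda_k=\frac{\ell_k}{\min\{m_k^{1/3},\delta_k\}}.$$

Note that $m_k\lesssim a_k$. Call $k$ *regular* if $\Theta_k\le C_1$, where $C_1$ is fixed in the next lemma. That lemma is a quantitative form of two ideas of Gilbert and Nocedal (1992): short steps restore a good direction, and a bad direction changes slowly.

**Lemma 2.5.** *There are constants $C_1$ and $\lambda_*>0$ with the following properties.*

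*(a) The index $0$ is regular. If $k$ is regular and $\lambda_k\le\lambda_*$, then $k+1$ is regular.*

*(b) The number of irregular indices below $N$ is $O\big(1+\sum_{k<N}\log(1+\lambda_k)\big)$.*

*(c) If all indices strictly between $i$ and $j$ are irregular, then $\sum_{k=i}^{j-1}\ell_k\lesssim\|x_j-x_i\|$.*

*Proof.* Let $G=(\pi\ell)^{-1}+a+\chi+\ell^2$. Since $E=\ell/\pi$, (5) and (6) give $\|\sigma\|\lesssim\ell\sqrt G$.

We claim that $m^+/a^+=\gamma^+/a^++\sqrt{a^+}\lesssim\sqrt G$. If $|\varphi'(v^+)|\asymp\gamma^+$, then (6) gives $\gamma^+/a^+\lesssim\|\sigma\|/\ell+\ell$. Otherwise $\|w^+\|^2\ge f^+$, and $\gamma^+/a^+\lesssim\sqrt\chi$. Also $\sqrt{a^+}\lesssim\sqrt a+\|\sigma\|/\ell+\ell$. This proves the claim.

By Lemma 2.1, $\Theta^+\le(m^+/a^+)(1+\pi\|y\|)$. Using (7) and $m^+/a^+\lesssim\min\{1,\sqrt G\}$, we get

$$\Theta^+\le C_0\,\pi\ell G\le C_0\big(1+(2\lambda+\lambda^3)\Theta\big) \tag{9}$$

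for a constant $C_0$. The last step uses $a\ell\le\lambda m$, $\chi\ell\le\lambda m$ and $\ell^3\le\lambda^3m$.

Take $C_1\ge4C_0$ large, and choose $\lambda_*$ with $C_0(2\lambda_*+\lambda_*^3)\le\frac14$. If $\lambda\le\lambda_*$, then $\Theta^+\le\frac12\max\{\Theta,C_1\}$. Since $\Theta_0=m_0/a_0\lesssim1$, (a) follows.

Let $L_k=\log\max\{\Theta_k,C_1/2\}$. If $\lambda_k\le\lambda_*$, then $L$ does not increase, and it falls by at least $\log2$ when $k$ is irregular. If $\lambda_k>\lambda_*$, then (9) gives $L_{k+1}-L_k+\log2\le C\log(1+\lambda_k)$. Summing proves (b).

For (c), let $k+1$ be irregular and put $e_k=s_k/\ell_k$. We have $\|w\|\lesssim\sqrt\chi$ on segments $k$ and $k+1$. If either has length at least $\chi^{1/4}$, Taylor's formula on subsegments of length $\chi^{1/4}/2$ shows that its unit direction $e$ satisfies $\|We\|\lesssim\chi^{1/4}$ throughout it.

This bound also holds on segment $k$ when that segment is shorter. Indeed, (9) gives $\pi\ell G\ge2$, so $G\lesssim a+\chi+\ell^2\lesssim\sqrt\chi$, while $\|We_k\|\lesssim\|\sigma\|/\ell+\ell$.

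By (4), the angle between $e_k$ and $e_{k+1}$ is at most $\pi/2$, and its sine is $1/(a^+\pi^+)\lesssim1/C_1$. Thus $\|We\|\lesssim\chi^{1/4}+1/C_1$ on both segments. For large $C_1$ and small $\chi_*$, the derivative $\nabla v^Te$ is therefore bounded away from zero and has the same sign on both. So if $j>i+1$, the path length is $O(|v(x_j)-v(x_i)|)$. The case $j=i+1$ is trivial. □

Put $\bar D_k=\min\{m_k^{4/3},f_k\}$. At a regular index,

$$a^2\lesssim\bar D,\qquad \pi^2(a+\chi)\lesssim1/\bar D,\qquad \pi^2\lesssim\bar D^{-3/2}. \tag{10}$$

Call step $k$ *quiet* if $k$ is regular and $D_k\le\eta_0\bar D_k$, where $\eta_0$ is a sufficiently small constant.

**Lemma 2.6.** *(a) A quiet step ends at a regular index. It satisfies $E\asymp D$, $\ell^2\lesssim\sqrt E$ and*

$$\|Ws\|\asymp\|W^+s\|\asymp\|\sigma\|\asymp\|y\|\asymp\sqrt E.$$

*(b) Let steps $j-1$ and $j$ be quiet. Put $A_j=\max\{a_j,\sqrt{E_{j-1}},\sqrt{E_j}\}$, $\chi=\chi_j$ and $W_j=W(x_j)$. Then $A_j^2\lesssim E_{j-1}+E_j$ and*

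$$|g_j^Tg_{j+1}|\lesssim a_j\sqrt{E_j}\,A_j^2(A_j+\chi)\,\pi_j(\pi_{j-1}+\pi_j). \tag{11}$$

*If $\rho_j>0$, then also*

$$|(W_jq_j)^TW_jq_{j-1}|\lesssim E_j^{-1/2}E_{j-1}\pi_{j-1}^2+(A_j+\chi)\pi_{j-1}\pi_j. \tag{12}$$

*(c) Every regular index satisfies $a_k^2\lesssim D_k+D_{k+1}$, where $D_{k+1}=0$ if the run has stopped.*

*Proof.* (a) Let $\psi(t)=f(x+tq)$ and $b=\|Wq\|^2$. For $0\le t\le\min\{E,\bar D\}$, expanding $w$ and using (10) gives

$$\psi'(t)=-1+bt+O\big((a+\chi)\pi^2t+\sqrt b\,\pi^2t^2+\pi^4t^3\big)=-1+bt+O\big((1+bt)t/\bar D\big).$$

Let $t_1=\min\{E,4D\}$. Since $\psi'(t_1)\le0$, we have $bt_1\le1+O(\eta_0)$. Integration gives $D\ge(\frac12-O(\eta_0))t_1>t_1/4$, so $t_1=E$.

Now $\psi'(E)=0$ yields $bE=1+O(\eta_0)$ and $D\asymp E$. In particular $\|Ws\|\asymp\sqrt E$. By (10),

$$\ell^2\lesssim\eta_0^{3/2}\sqrt E,\qquad (a+\chi)\ell\lesssim\sqrt{\eta_0E}.$$

The other norm estimates follow from these and (7). Finally $\lambda\lesssim E/\bar D\lesssim\eta_0$, so Lemma 2.5(a) applies.

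(b) By (a), $a_{j\pm1}\lesssim A_j$, and $\|W_jq_i\|\asymp E_i^{-1/2}$ for $i=j-1,j$. Also $\chi_{j-1}\asymp\chi$.

If $\rho_j=0$, then $g_j^Tg_{j+1}=0$. Suppose $\rho_j>0$. Then $q_j^Ty_{j-1}=0$, and (8) for step $j-1$ with $\xi=q_j$ gives (12). Next, (4) gives

$$g_j^Tg_{j+1}=a_j^2\rho_j\,q_{j-1}^Ty_j.$$

Apply (8) to step $j$ with $\xi=q_{j-1}$ and insert (12). Using $\rho_j\pi_{j-1}\le\pi_j$ and $\rho_ja_j\lesssim\sqrt{E_{j-1}}$, we obtain

$$|g_j^Tg_{j+1}|\lesssim a_j^2\sqrt{E_j}\,E_{j-1}\pi_{j-1}\pi_j+a_j^2E_j(A_j+\chi)\pi_j^2+a_jE_j^2\pi_j^2.$$

This implies (11).

Suppose that $a_j^2$ exceeds a large multiple of $E_{j-1}+E_j$. Then $A_j=a_j\asymp a_{j-1}$, and (10) and (11) give $|g_j^Tg_{j+1}|\lesssim a_j\sqrt{E_j}$. Hence

$$a_j^2=g_j^Tg_{j+1}-g_j^Ty_j\lesssim a_j\sqrt{E_j}, \tag{13}$$

a contradiction. So $A_j^2\lesssim E_{j-1}+E_j$.

(c) If step $k$ is not quiet, use (10). Otherwise $k+1$ is regular and $a_k\lesssim a_{k+1}+\sqrt{D_k}$. Bound $a_{k+1}$ by (b) if step $k+1$ is quiet, and by (10) if it is not. □

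**Lemma 2.7.** *There is a constant $\eta>0$ with the following property. Let $k$ be regular, and put $\gamma=\gamma_k$, $\chi=\chi_k$ and $K=\lceil\min\{\gamma^{-1/5},\chi^{-1/4}\}\rceil$. Unless the run stops first,*

$$f_k-f_{k+12K}\ge\eta K^3\gamma^2.$$

*If $n=2$, then also $f_k-f_{k+3}\ge\eta\min\{\gamma^{4/3},f_k\}$.*

*Proof.* Suppose that one of the claims fails. Since $K^3\gamma^2\lesssim\min\{\gamma^{4/3},f_k\}$, induction with Lemma 2.6(a) shows that, for small $\eta$, all steps in the corresponding window are quiet.

In this window $\pi_j\lesssim1/\gamma$ and $a_j^2\lesssim\eta f_k$, so $|\varphi'(v(x_j))|\asymp\gamma$. For each step $j>k$ of the window, put

$$\zeta_j=A_j^2(A_j+\chi)/\gamma^2\lesssim\eta.$$

By (11) and the identity in (13), $a_j\lesssim\sqrt{E_j}$. Together with (6) and Lemma 2.6(a), this gives

$$E_j\asymp a_j^2+a_{j+1}^2,\qquad |g_j^Tg_{j+1}|\lesssim\gamma\pi_j\zeta_jE_j,\qquad \gamma\pi_j\lesssim a_{j+1}/\sqrt{E_j}. \tag{14}$$

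*Step 1: the claim for $n=2$.* If $\rho_{k+1}=0$, then $\rho_{k+2}=1$. So (12) holds for some $j\in\{k+1,k+2\}$. Its left side is a product of two scalars, of order $(E_{j-1}E_j)^{-1/2}$. Multiplying by $(E_{j-1}E_j)^{1/2}$ gives $1\lesssim\zeta_j\lesssim\eta$, a contradiction.

*Step 2: a recurrence in two variables.* Split the gradient orthogonally as $g=W^T\hat w+b$, with $Wb=0$. Explicitly,

$$\hat w=w+\varphi'(v)(WW^T)^{-1}W\nabla v,\qquad b=\varphi'(v)\big(I-W^T(WW^T)^{-1}W\big)\nabla v.$$

Both $\hat w-w$ and $b$ are $O(\chi)$-Lipschitz along the segments, and $\|b_j\|\asymp\gamma$. Define

$$T_j=-b_j^Tq_j,\qquad Z_j=\tfrac12\|\hat w_j\|^2+\gamma^2\asymp a_j^2.$$

Thus $T_j$ is the share of the directional derivative that comes from the slope of the floor. The number $Z_j$ measures the oscillation across the valley.

By (4),

$$T_{j+1}=-\rho_{j+1}b_{j+1}^Tq_j+\|b_{j+1}\|^2/a_{j+1}^2.$$

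Here $-b_{j+1}^Tq_j=T_j+O(\chi\ell_j\pi_j)=T_j+O(\zeta_j)$. Moreover, by (14),

$$|\rho_{j+1}-1|\,|b_{j+1}^Tq_j|\lesssim(\gamma\pi_j)^2\zeta_jE_j/a_{j+1}^2\lesssim\zeta_j.$$

Therefore

$$T_{j+1}-T_j=\|b_{j+1}\|^2/a_{j+1}^2+O(\zeta_j). \tag{15}$$

Next, $\hat w_{j+1}-\hat w_j=W_is_j+O(\ell_j^2+\chi\ell_j)$ for both $i=j$ and $i=j+1$. Hence

$$Z_{j+1}-Z_j=\tfrac12(g_j-b_j)^Ts_j+\tfrac12(g_{j+1}-b_{j+1})^Ts_j+O\big(A_j(\ell_j^2+\chi\ell_j)\big).$$

Since $\ell_j\lesssim E_j/\gamma$ and $\gamma\lesssim A_j$, this becomes

$$Z_{j+1}-Z_j=E_j\big(T_j-\tfrac12+O(\zeta_j)\big). \tag{16}$$

*Step 3: the recurrence cannot stay slow.* Put $X_j=K(T_j-\frac12)$, $z_j=Z_j/(K\gamma)^2$ and $\bar z_j=z_{j-1}+z_j+z_{j+1}$. The failure of the claim gives

$$\sum_jz_j\lesssim\eta K \tag{17}$$

over the window. With suitable positive numbers $c_j,c_j'\asymp1$, equations (15) and (16) read

$$X_{j+1}-X_j=\frac{c_j}{Kz_{j+1}}+O(K\zeta_j),\qquad z_{j+1}-z_j=\frac{c_j'(z_j+z_{j+1})}{K}\big(X_j+O(K\zeta_j)\big). \tag{18}$$

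Because $K^5\gamma\lesssim1$ and $K^4\chi\lesssim1$, we have $K\zeta_j\lesssim(\bar z_j^{3/2}+\bar z_j)/K$.

By (17), there is $J\in[k+5K,k+6K]$ with $\bar z_J\lesssim\eta$. Suppose first that $X_J\ge0$. For $J\le j\le J+4K$, let

$$S_j=X_J+\sum_{i=J}^{j-1}\frac{c_i}{Kz_{i+1}},\qquad R_j=\sum_{i=J}^jK\zeta_i,\qquad M_j=\max_{J-1\le i\le j+1}z_i.$$

Then $S_j$ is nonnegative and increasing, and $X_j=S_j+O(R_j)$. Summing the second equation in (18) and using (17) gives $M_j\lesssim\eta(1+S_j+R_j)$. The bound on $K\zeta_i$ gives $R_j\lesssim\eta(1+\sqrt{M_j})$. For small $\eta$ these imply

$$R_j\lesssim\eta(1+S_j).$$

By (17) and the Cauchy–Schwarz inequality, $S_{J+K}\gtrsim1/\eta$. So from $J+K$ onward the errors are small relative to $S_j$, and

$$z_{j+1}\ge(1+cS_j/K)z_j$$

with a constant $c>0$. In particular $z_j$ increases on $[J+K,J+2K]$, whence $S_{J+2K}\gtrsim1/z_{J+2K}$. Bernoulli's inequality now gives

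$$z_{J+3K}\ge cS_{J+2K}\,z_{J+2K}\gtrsim1.$$

The next $K$ terms are at least as large. This contradicts (17) when $\eta$ is small.

If $X_J<0$, argue backward from $J$ with $S_j=-X_J+\sum_{i=j}^{J-1}c_i/(Kz_{i+1})$. The same estimates give $z_j\ge(1+cS_j/K)z_{j+1}$ for $J-4K\le j\le J-K$, and the same contradiction follows. □

It remains to count the irregular indices. A *stage* is a set of consecutive indices with $\Delta/2<f_k\le\Delta$, for some $\Delta\le f_0$. Let $\delta,\gamma,\chi$ be the scales belonging to the level $\Delta$, and put $B=\max\{1,\delta\gamma^{-1/3}\}$. Then $\min\{\gamma^{4/3},\Delta\}=\Delta/B$.

**Lemma 2.8.** *Over a stage, $\sum\log(1+\lambda_k)\lesssim B^{9/5}$. If $v(x_k)>0$ throughout the stage, the sum is $O(B)$.*

*Proof.* Write $v_k=v(x_k)$, and note that $\lambda_k\lesssim B\ell_k/\delta$. Cut the steps of the stage into blocks at the regular indices. By Lemma 2.5(c), each block has length $O(\delta)$. So the first and last blocks contribute $O(B)$.

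Every other block joins regular indices $i<j$ of the stage. Put $Q=f_i-f_j+a_i^2+a_j^2$. By Lemma 2.6(c), the sum of $Q$ over these blocks is $O(\Delta)$. Fix a small constant $c>0$. The block has length $O(Q/\gamma)$ in each of three cases:

- Step $i$ is quiet. Then $j=i+1$ and $\ell_i\lesssim D_i/\gamma$.
- $a_i^2+a_j^2\ge c\Delta$. Then $Q/\gamma\gtrsim\delta$.
- $a_i^2+a_j^2<c\Delta$ and $v_iv_j>0$. Then $|v_i|\asymp|v_j|\asymp\delta$, so $\gamma|v_i-v_j|\lesssim|\varphi(v_i)-\varphi(v_j)|\lesssim Q$. Also $\|w\|\lesssim a^2/\gamma$ at both ends, and Lemma 2.5(c) applies.

Such blocks contribute $O(B\Delta/(\gamma\delta))=O(B)$ in total. This proves the second assertion.

Each remaining block crosses the section $v=0$. It has $|v_j|\asymp\delta$ and $D_i\gtrsim\Delta/B$, so there are $O(B)$ of them. A block of one step contributes $O(\log(2B))$. In a longer block, $v$ is monotone and $\ell_k\asymp|v_{k+1}-v_k|$.

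Let $t=\delta B^{-1/5}$. If $|v_k|\le|v_j|-t$, then

$$\tfrac12\|w(x_k)\|^2\ge\varphi(v_j)-\varphi(v_k)\gtrsim\gamma t,$$

so $m_k^{1/3}\gtrsim(\gamma t)^{1/4}$. Since $\gamma\ge(\delta/B)^3$, these indices contribute $O(1+\delta(\gamma t)^{-1/4})=O(B^{4/5})$.

The other $v_k$ lie in two intervals of length $O(t+Q/\gamma)$, because $\varphi(v_k)\le f_i\le\varphi(v_j)+O(Q)$. Treat the last step that starts in each interval separately. These indices then contribute

$$O\big(\log(2B)+B(t+Q/\gamma)/\delta\big)=O(B^{4/5}+BQ/\Delta).$$

Summing over the $O(B)$ blocks completes the proof. □

*Proof of Theorem 2.4.* Divide the indices below $N_\varepsilon$ into stages with $\Delta=2^{-i}f_0$. Cover the regular indices of a stage greedily by disjoint windows from Lemma 2.7. Each window contains $O(K)$ steps and, unless the run stops, lowers $f$ by at least a constant times $K^3\gamma^2$. Since $K^3\gamma^2\lesssim\Delta$, the number of regular indices in the stage is

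$$O\big(\Delta/(K\gamma)^2\big)=O\big(\delta\gamma^{-3/5}+\chi^{-1/2}\big).$$

By Lemmas 2.5(b) and 2.8, the total number of irregular indices is at most a constant times the sum of $B^{9/5}$ over the stages. As $B^{9/5}\le1+\delta\gamma^{-3/5}$, we obtain

$$N_\varepsilon\lesssim\sum_{\text{stages}}\big(\kappa^{3/5}\delta^{(8-3p)/5}+\kappa^{1/2}\delta^{(2-p)/2}\big).$$

Here $\delta$ runs through a geometric sequence in $(\varepsilon,1]$, which gives the first assertion.

For $n=2$, Lemma 2.7 allows only $O(B)$ regular indices per stage. For (a), count the indices before the first one with $v(x_k)\le\varepsilon$. The second assertion of Lemma 2.8 applies to them, so their number is

$$O\Big(\sum_{\text{stages}}B\Big)=O\Big(\sum_{\text{stages}}(1+\kappa^{1/3}\delta^{2/3})\Big)=O\big(\kappa^{1/3}+\log(1/\varepsilon)\big).$$

For (b), $B=1$ in every stage. □

**Remark 2.9.** The choice $d_0=-g_0$ was used only to bound $\Theta_0$. An arbitrary initial descent direction adds $O(\log(a_0\pi_0))$ iterations in Lemma 2.5(b). The bounds therefore apply, with this extra term, to a run that enters the valley from elsewhere.

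Now let $f$ be $C^\infty$ near a local minimizer $x_*$ whose Hessian has rank $n-1$. The splitting lemma (the Morse lemma with parameters) gives smooth local coordinates in which $f-f(x_*)=\frac12\|w\|^2+\psi(v)$. We say that $x_*$ has *order* $p$ if $\psi$ vanishes to order exactly $p$. The order is finite whenever $f$ is analytic and $x_*$ is an isolated minimizer.

**Corollary 2.10.** *If such a minimizer has finite order $p$, every run of Algorithm 1 that comes sufficiently close to it satisfies*

$$f_k-f(x_*)=O(k^{-4})\quad(p=4),\qquad f_k-f(x_*)=O\big(k^{-5p/(3p-8)}\big)\quad(p\ge6),$$

*with constants depending on $f$ and the run. If $n=2$ and $p=4$, convergence is R-linear.*

*Proof.* The order is even and at least $4$, and a smooth change of $v$ makes $\psi(v)=v^p$. Apply Theorem 2.4 and Remark 2.9 with $\kappa=1$, noting that $(3p-8)/5\ge(p-2)/2$ exactly when $p\ge6$. □

For comparison, the usual bound for steepest descent is $O(k^{-p/(p-2)})$.

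## 3. Worst-case examples

We now show that the exponent $3/5$ is attained from the standard start $d_0=-g_0$. We prescribe the iterates and then interpolate a function, in the manner of Powell (1984) and Cartis et al. (2012). The run spirals around the floor with $T_k\approx\frac12$. Small ripples in the floor cancel the increase of $T_k$ in (15).

**Theorem 3.1.** *Let $n\ge3$ and let $p\ge2$ be even. There are $\Lambda,c,\kappa_0>0$, depending only on $p$, with the following property. For every $\kappa\ge\kappa_0$ there are a function*

$$f(u,v)=\tfrac12\|u-h(v)\|^2+v^p/\kappa$$

*and a point $x_0$ satisfying Assumptions 2.2 and 2.3, for which Algorithm 1 with the first local minimizer on each ray has $N_{1/2}\ge c\kappa^{3/5}$. If $p\ge6$, the same run satisfies*

$$N_\varepsilon\ge c\kappa^{3/5}\varepsilon^{-(3p-8)/5}\qquad\text{for all }0<\varepsilon\le\tfrac12.$$

*Proof.* It suffices to take $n=3$, since additional components of $u$ and $h$ can be kept at zero. Identify the $u$-plane with $\mathbb C$, with real inner product $\langle\cdot,\cdot\rangle$. We choose a large gain $H$, then $k_0\gg H^2$, and then $\kappa_0$. Constants in $O(\cdot)$ depend only on $p$.

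*Step 1: scales.* Start from $v_0=-1$ and define

$$\Gamma_k=-\varphi'(v_k),\quad \theta_k=(\Gamma_k/\zeta_k)^{1/3},\quad l_k=\theta_k\zeta_k,\quad r_k=\theta_kl_k,\quad v_{k+1}=v_k+l_k.$$

Here $\zeta_k=1/(k+k_0)$ until the first $k$ at which this number is at most $\Gamma_k^{2/5}$. From that index onward, $\zeta_k=\Gamma_k^{2/5}$. If $p<6$, end the construction at the first $v_k>-\frac12$.

For large $\kappa$,

$$r_k\theta_k=\Gamma_k,\qquad \theta_k^2\le\zeta_k\le1/k_0,\qquad \theta_k\le\Gamma_k^{1/5}\le|v_k|.$$

Thus $l_k\le\zeta_k|v_k|$, and every scale changes by a factor $1+O(\zeta_k)$ per step.

The first phase lasts $O(\kappa^{2/5})$ steps and covers a distance $O(\kappa^{-1/3}\sum_k\zeta_k^{2/3})=O(\kappa^{-1/5})$. After it, $l_k=\Gamma_k^{3/5}$. Moving from $|v|=3\varepsilon/2$ to $|v|=\varepsilon$ then takes at least a constant times $\kappa^{3/5}\varepsilon^{-(3p-8)/5}$ steps. It is therefore enough to realize the $v_k$ as the last coordinates of a run.

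*Step 2: directions and gradients.* We choose vectors $w_k\in\mathbb C$ and write

$$q_k=V_k(\omega_k,1),\qquad g_{k+1}=\big(w_{k+1},-\langle w_{k+1},\omega_k\rangle\big).$$

Then $g_{k+1}^Tq_k=0$, and the recurrence (4) is equivalent to

$$V_{k+1}=\rho_{k+1}V_k+\frac{\langle w_{k+1},\omega_k\rangle}{a_{k+1}^2},\qquad \omega_{k+1}-\omega_k=-\frac{w_{k+1}+\langle w_{k+1},\omega_k\rangle\omega_k}{a_{k+1}^2V_{k+1}}. \tag{19}$$

Begin with $w_0=0$ and $g_0=(0,-\Gamma_0)$, so that $\omega_0=0$ and $V_0=1/\Gamma_0$. Take $w_1=(\Gamma_1l_0)^{1/2}$. Then $\rho_1=1$, $V_1=V_0$ and $\omega_1=-\Gamma_0/w_1$.

For $k\ge1$, let $\alpha$ be the counterclockwise angle from $w_k$ to $w_{k+1}$. Suppose that $|w_k|\asymp|w_{k+1}|\asymp r_k$, that $\omega_{k-1},\omega_k=O(\theta_k)$, and that the truncation in $\rho_{k+1}$ is inactive. Then (19) gives

$$V_{k+1}/V_k=1-\frac{|w_k|}{|w_{k+1}|}\cos\alpha+O(\theta_k^2). \tag{20}$$

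Take $|w_2|=r_2$. By the intermediate value theorem, some $\alpha=\pi/3+O(\zeta_1)$ gives $V_2=1/(2\Gamma_2)$.

For $k\ge2$, put $e_k=w_k/|w_k|$ and $c_k=\omega_k/\theta_k-(i-1)e_k$. By (19), $|c_2|\le3+\sqrt2+O(\zeta_1)<5$. As long as $|c_k|\le6$, set

$$|w_{k+1}|=\frac{r_{k+1}}{1+\nu_{k+1}},\qquad \nu_{k+1}=H\zeta_k\langle c_k,ie_k\rangle.$$

By (20), we can choose $\alpha=\pi/2+O(\zeta_k)$ so that $V_{k+1}=1/(2\Gamma_{k+1})$. With these choices $\rho_2$ is close to $\frac12$ and all later $\rho_k$ are close to $1$. Now (19) gives

$$\omega_{k+1}-\omega_k=-2\theta_{k+1}(1+\nu_{k+1})e_{k+1}+O(\theta_k^3). \tag{21}$$

This also holds for $k=1$, with $\nu_2=0$. Since $e_{k+1}=ie_k+O(\zeta_k)$ for $k\ge2$, it follows that

$$c_{k+1}=c_k-2H\zeta_k\langle c_k,ie_k\rangle\,ie_k+O(\zeta_k).$$

Two consecutive corrections act in nearly orthogonal directions, so

$$c_{k+2}=(1-2H\zeta_k)c_k+O(\zeta_k+H^2\zeta_k^2).$$

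For large $H$ and $k_0\gg H^2$, induction gives $|c_k|\le5$ for even $k$ and $|c_k|\le6$ for odd $k$. The construction therefore continues, with $\omega_k=O(\theta_k)$.

*Step 3: the floor.* Let $u(v)$ be continuous and piecewise linear, with $u(v_0)=0$ and slope $\omega_k$ on $[v_k,v_{k+1}]$. We construct a continuous curve $w(v)$ with $w(v_k)=w_k$ and, for $k\ge1$,

$$w'(v_k-)=\xi_k,\qquad w'(v_k+)=\xi_k+\omega_k-\omega_{k-1},$$

where $\xi_1=w_1/l_0$ and $\xi_k=(1+i)\Gamma_kw_k/|w_k|^2$ for $k\ge2$.

Then $h=u-w$ is $C^1$. Since $\langle w_k,\xi_k\rangle=\Gamma_k$, the gradient of $f$ at $x_k=(u(v_k),v_k)$ is the prescribed $g_k$. Put $F(v)=\frac12|w(v)|^2+\varphi(v)$, so that $F'(v_k-)=0$. We must arrange that $w''$ is bounded and that $F'<0$ inside each interval.

On $[v_0,v_1]$, take $w$ linear. Then $F$ is strictly convex, as required.

On $[v_1,v_2]$, let $t=(v-v_1)/l_1$ and interpolate $\arg w$ by a cubic. Set

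$$\tfrac12|w|^2=r_1^2\big(\tfrac12-t^3+t^4+P(t)\big),$$

where $P$ is the cubic that matches the endpoint data. Its coefficients are $O(\zeta_1)$. Hence $|w|\asymp r_1$ and $|w''|\lesssim r_1/l_1^2\lesssim k_0$. Moreover, in the $C^1$ norm in $t$,

$$F'/\Gamma_1=(t-1)(4t^2+t+1)+O(\zeta_1).$$

As $F'(v_2-)=0$ exactly, $F'$ is negative before $v_2$.

On $[v_k,v_{k+1}]$ with $k\ge2$, use cubic Hermite interpolation for $w$. By (21), the two endpoint derivatives and the quotient $(w_{k+1}-w_k)/l_k$ all equal $(i-1)\theta_ke_k+O(Hl_k)$. So $|w''|\lesssim H$, and

$$F''\ge\theta_k^2-O(Hr_k)=\theta_k^2\big(1-O(H\zeta_k)\big)>0.$$

Thus each $x_k$, $k\ge1$, is the first stationary point on the incoming ray. Just beyond $x_k$, the second derivative along that ray tends to

$$|\xi_k|^2+\langle w_k,w''(v_k+)\rangle+\varphi''(v_k).$$

The first term has order $\theta_k^2$ and the second is $O(H\zeta_k\theta_k^2)$, also for $k=1$. So $x_k$ is a strict local minimizer on the ray.

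Finally, $h'$ and $h''$ are bounded independently of $\kappa$. Extend $h$ affinely, as a $C^1$ function, outside the interval covered. Then $\Psi(u,v)=(u-h(v),v)$ satisfies Assumption 2.2, with $f_0=1/\kappa$. Assumption 2.3 holds for large $\kappa$. □

The planar exponent $1/3$ is optimal for a much wider class of methods. Jarre (2013) used lower bounds on the number of segments in a descending path for a different, Rosenbrock-type function.

**Proposition 3.2.** *Let $f(u,v)=\frac12(u-v^2)^2+v^2/\kappa$. Suppose that a polygonal path with $k$ segments leads from $(1,1)$ to a point with $v\le\frac12$.*

*(a) If $f$ is nonincreasing along the path, then $k\ge(3\kappa/8192)^{1/3}$.*

*(b) If each step satisfies the Armijo-like condition $D_j\ge\vartheta\|s_j\|^2$ used by Abubakar et al. (2022), then $k\ge\vartheta\kappa/4$.*

*Proof.* Let $\tau_j$ be the change of $v$ on segment $j$. Then $\sum|\tau_j|\ge\frac12$ and $\sum D_j\le1/\kappa$. Part (b) follows from the Cauchy–Schwarz inequality.

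For (a), parametrize a segment by $[0,1]$. The fourth derivative of $f$ along it is $12\tau_j^4$, so the fourth difference with spacing $\frac14$ equals $3\tau_j^4/64$. By monotonicity this difference is at most $8D_j$. Hölder's inequality gives

$$2^{-4}\le k^3\sum_j\tau_j^4\le\frac{512\,k^3}{3\kappa}.\qquad\square$$

For fixed $\vartheta$, part (b) shows that no choice of directions gives the acceleration of Theorem 2.4 under the Armijo-like search.

### 3.1. Application in motion control

Abubakar et al. (2022) control a planar arm with two unit links by minimizing

$$F(\theta)=\frac12\left\|\begin{pmatrix}\cos\theta_1+\cos(\theta_1+\theta_2)\\ \sin\theta_1+\sin(\theta_1+\theta_2)\end{pmatrix}-r\right\|^2$$

for a target $r$. At full extension, $\|r\|=2$, the Hessian at the solution is singular. After a rotation we may take $r=(2,0)^T$. With $\alpha=\theta_1+\theta_2/2$ and $\beta=\theta_2/2$, the end-effector lies at $2\cos\beta\,(\cos\alpha,\sin\alpha)^T$. Hence

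$$F=8\cos\beta\,\sin^2(\alpha/2)+8\sin^4(\beta/2).$$

Near $\theta=0$ this is (2) with $n=2$, $p=4$, $\kappa=1$ and

$$w=4\sqrt{\cos\beta}\,\sin(\alpha/2),\qquad v=8^{1/4}\sin(\beta/2).$$

By Theorem 2.4(b), NMLS with exact line search reaches positioning error $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations from every sufficiently close posture. It needs no damping or periodic restart at the singularity.

## 4. Conclusions

Under exact line search, self-restarting alone makes the Liu–Storey-type method faster than the worst-case order of steepest descent in every narrow valley satisfying Assumptions 2.2 and 2.3. The sharp exponent for travelling along the floor is $1/3$ in two variables and $3/5$ in three or more. For $p\ge6$ and $n\ge3$, the rate $k^{-5p/(3p-8)}$ is also sharp in this class.

The floors in Theorem 3.1 depend on $\kappa$ and have only bounded curvature, so better exponents may hold for a fixed $C^\infty$ floor. We have not proved that the term $\kappa^{1/2}\log(1/\varepsilon)$ or the rate $k^{-4}$ is sharp. Inexact Wolfe searches and floors of dimension greater than one are not covered.
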